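\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ur}{\mathbf{u}}
\newcommand{\UT}{\mathbf{UT}}
\newcommand{\SUT}{\mathbf{SUT}}
\newcommand{\LT}{\mathbf{LT}}
\newcommand{\SLT}{\mathbf{SLT}}
\newcommand{\diag}{\operatorname{diag}}

\title{Sharp backward error bounds for the Lanczos bidiagonalization with reorthogonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $k$ steps of the Lanczos bidiagonalization with reorthogonalization (LBRO) of $A\in\R^{m\times n}$. Let $\mu$ and $\nu$ be the orthogonality levels of the left and right Lanczos vectors, and let $\ur$ be the roundoff unit. For $\mu,\nu<1/2$, Li, Tan and Zhao proved that the computed bidiagonal matrix is exact for some $A+E$ with $\|E\|/\|A\|=O(\sqrt n(k\ur+k\nu+\mu))$. In the same rounding error model and under the same hypothesis, we obtain an explicit bound with leading terms $\pi^{-1}\epsilon\ln k+\frac12\max\{\mu,\nu\}^2$, where $\epsilon=O(\ur)$ is the relative size of the rounding error matrices. Examples within the model attain both leading terms at once, including their constants. For one-sided reorthogonalization with $m>n$ and $\nu<1/2$, we prove the bound $O((\epsilon+\nu)\ln(k+1))/\sqrt{1-2\nu}$ with no assumption on the orthogonality of the left vectors, and we show that the dependence on $\nu$ cannot be made quadratic. Consequences for SVD computation and LSQR are given.
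\end{abstract}

\section{Introduction}\label{sec1}

The reduction of a matrix to bidiagonal form goes back to Golub and Kahan \cite{GK}, who used it to compute the singular value decomposition (SVD). Its iterative lower bidiagonal variant underlies the LSQR method of Paige and Saunders \cite{PS} and many methods for a few singular triplets of a large matrix. For $A\in\R^{m\times n}$ with $m\ge n$ and a vector $b\neq0$, it produces unit vectors $u_i,v_i$ and positive scalars $\alpha_i,\beta_i$ from $\beta_1u_1=b$, $\alpha_1v_1=A^Tu_1$ and
\[
\beta_{i+1}u_{i+1}=Av_i-\alpha_iu_i,\qquad \alpha_{i+1}v_{i+1}=A^Tu_{i+1}-\beta_{i+1}v_i .
\]
Write $U_j=(u_1,\dots,u_j)$, $V_j=(v_1,\dots,v_j)$ and
\[
L=\begin{pmatrix}\alpha_1\\ \beta_2&\alpha_2\\ &\ddots&\ddots\\ &&\beta_{k+1}&\alpha_{k+1}\end{pmatrix}
=(B_k,\ \alpha_{k+1}e_{k+1}),\qquad B_k\in\R^{(k+1)\times k}.
\]
The first $k$ steps of the exact process, denoted by LB$(A,b)$, are characterized by the orthonormality of $U_{k+1}$ and $V_{k+1}$ together with
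\[
\beta_1u_1=b,\qquad AV_k=U_{k+1}B_k,\qquad A^TU_{k+1}=V_{k+1}L^T .
\]

Rounding errors destroy the orthogonality of the Lanczos vectors. If nothing is done about this, the computed coefficients can still be read as exact ones for a larger matrix; for the symmetric Lanczos process see Greenbaum \cite{Gre}, Paige \cite{Pai10} and Chen \cite{Chen}. To stay close to a problem of the original size one reorthogonalizes, either fully, or partially \cite{Sim,Lar}, or on one side only \cite{SZ}. We refer to all these variants as the LBRO. The remaining loss of orthogonality is measured by $\mu$ and $\nu$, the 2-norms of the strictly upper triangular parts of $U_{k+1}^TU_{k+1}$ and $V_{k+1}^TV_{k+1}$.

Barlow \cite{Bar} gave a backward error analysis of the one-sided strategy. Li, Tan and Zhao \cite[Theorem 3.3]{LTZ} treated an arbitrary strategy with $\mu,\nu<1/2$. They showed that the computed $L$ is produced by LB$(A+E,b+\delta_b)$, where $\|\delta_b\|=O(\ur\|b\|)$ and
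\begin{equation}\label{old}
\|E\|=O\big(\|A\|\sqrt n\,(k\ur+k\nu+\mu)\big),
\end{equation}
and that the exact Lanczos bases of this problem are within $2\mu+O(\mu^2)$ and $\nu+O(\nu^2)$ of the computed ones. Recently Dau\v zickait\.e et al.\ \cite[Theorem 2.1]{Dau} adapted this argument to one-sided reorthogonalization with $m>n$ and $\nu<1/2$. Without any condition on $\mu$, they obtained
\begin{equation}\label{old1}
\|E\|=O\big(\|A\|\,k\sqrt n\,(\ur+\nu)\big).
\end{equation}

An older line of work suggests that \eqref{old} is pessimistic. Simon \cite{Sim} showed that if the inner products of distinct Lanczos vectors stay below about $\sqrt{\ur/k}$, then the computed tridiagonal matrix agrees entrywise, up to roundoff, with the projection of the matrix in the orthonormalized basis. Parlett \cite{Par} and Stewart \cite{Ste} studied this further, and versions for bidiagonalization appear in \cite{Lar,JL}. The comparison through QR factors in Section \ref{sec31} comes from this work, and so does the insight that $\sqrt\ur$ is a sufficient level of orthogonality.

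This paper determines the worst-case backward error of the LBRO. We use the rounding error model of \cite{LTZ}, recalled in Section \ref{sec2}. Let $\epsilon\|A\|$ be the sum of the norms of its two rounding error matrices, so that $\epsilon=O(\ur)$ there, and put
\begin{equation}\label{tau}
\omega=\max\{\mu,\nu\},\qquad \tau=1.1+\frac{\ln(k+1)}{\pi}.
\end{equation}
We prove the following.
\begin{enumerate}
\item[(1)] For any strategy with $\omega<1/2$, the bound \eqref{old} can be replaced by an explicit bound of the form
\[
\|E\|/\|A\|\le(1+O(\omega))\,\tau\epsilon+\tfrac12\omega^2+O(\omega^4)
\]
(Theorem \ref{main}). The dimension $n$ disappears, $k$ enters only through a logarithm, and the loss of orthogonality enters quadratically.
\item[(2)] For one-sided reorthogonalization with $m>n$ and $\nu<1/2$, the bound \eqref{old1} can be replaced by $\|E\|/\|A\|\le150\tau(\epsilon+\nu)/\sqrt{1-2\nu}$, even if the left vectors are linearly dependent (Theorem \ref{oneside}). QR factors are of no use in this case, and the proof rests on a different argument, Lemma \ref{key}.
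\item[(3)] Within the model, the bound in (1) is attained up to a factor that tends to $1$ as $k\to\infty$ and $\omega\to0$. For $\epsilon=0$ it is the exact supremum over all $k$ and all runs, for every $\omega<1/2$ (Theorem \ref{low1}). A quadratic term occurs even for a well conditioned matrix and exact Gram--Schmidt projections (Theorem \ref{low2}). In (2), both the term $\epsilon\ln k$ and the first power of $\nu$ are necessary (Theorem \ref{low3}).
\end{enumerate}

Section \ref{sec2} describes the model and some properties of nearly orthonormal matrices. Section \ref{sec3} proves the upper bounds, and Section \ref{sec4} applies them to SVD computation and LSQR. Section \ref{sec5} contains the examples for the lower bounds, and Section \ref{sec6} concludes.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the 2-norm and the Frobenius norm, $e_i$ for the $i$-th coordinate vector, and $|X|=(X^TX)^{1/2}$. A matrix is called orthonormal if its columns are. The maps $\UT$, $\SUT$, $\LT$ and $\SLT$ keep the entries $(i,j)$ with $i\le j$, $i<j$, $i\ge j$ and $i>j$, respectively, and set the others to zero.

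\section{The LBRO and the orthogonality of Lanczos vectors}\label{sec2}

All Lanczos quantities below are the computed ones. We fix $k$ with $1\le k<n\le m$ and abbreviate $U=U_{k+1}$ and $V=V_{k+1}$. The condition $k<n$ is already implied by $\nu<1/2$. A reorthogonalization step subtracts a combination of earlier vectors from the new vector before it is normalized. This leads to the following model \cite[Section 2]{LTZ}.

\begin{Def}\label{run}
A \emph{run} of the $k$-step LBRO consists of unit vectors $u_i,v_i$ and positive numbers $\alpha_i,\beta_i$, $1\le i\le k+1$, such that $\beta_1u_1=b+\delta_b$ and
\begin{align}
AV_k&=U(B_k+C)+F,\label{m1}\\
A^TU&=V(L^T+D)+G,\label{m2}
\end{align}
where $C=\UT(C)$ and $D=\SUT(D)$. The run is \emph{one-sided} if $C=0$. We set
\[
M=\SUT(U^TU),\quad N=\SUT(V^TV),\quad \mu=\|M\|,\quad \nu=\|N\|,\quad \epsilon=\frac{\|F\|+\|G\|}{\|A\|}.
\]
\end{Def}

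The matrices $C$ and $D$ hold the reorthogonalization coefficients. The vector $\delta_b$ and the matrices $F=(f_1,\dots,f_k)$ and $G=(g_1,\dots,g_{k+1})$ hold the rounding errors. In \cite{LTZ} one has $\|\delta_b\|=O(\ur\|b\|)$ and $\epsilon=O(\ur)$, and no $\alpha_i$ or $\beta_i$ is allowed to be negligible. Our upper bounds hold for every value of $\epsilon$ and do not need the last assumption.

Since $C$ and $D$ are otherwise arbitrary, \eqref{m1} says exactly that $AV_k-F$ is $U$ times an upper Hessenberg matrix with subdiagonal $\beta_2,\dots,\beta_{k+1}$. Likewise \eqref{m2} says that $A^TU-G$ is $V$ times an upper triangular matrix with diagonal $\alpha_1,\dots,\alpha_{k+1}$.

\begin{Def}
A matrix $E$ is a \emph{backward error} of a run if there are orthonormal matrices $\bar U\in\R^{m\times(k+1)}$ and $\bar V=(\bar V_k,\bar v_{k+1})\in\R^{n\times(k+1)}$ with
\begin{equation}\label{be}
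(A+E)\bar V_k=\bar UB_k,\qquad (A+E)^T\bar U=\bar VL^T .
\end{equation}
\end{Def}

In our upper bounds we also have $\bar Ue_1=u_1$, so that \eqref{be} describes $k$ steps of LB$(A+E,b+\delta_b)$. Our lower bounds hold whatever the starting vector is.

We need three auxiliary results. The first is the classical logarithmic bound for triangular truncation (see \cite{ACN}), proved here in a form that covers rectangular matrices.

\begin{lemma}\label{trunc}
If $X$ has at most $k+1$ rows or at most $k+1$ columns, then each of $\UT(X)$, $\SUT(X)$, $\LT(X)$ and $\SLT(X)$ has norm at most $\tau\|X\|$.
\end{lemma}
\begin{proof}
Let $\ell=k+1\ge2$. After transposing and padding with zeros, $X$ has $\ell$ columns and at least $\ell$ rows. Its upper parts are transposes of lower parts of the transposed leading square block, so it suffices to treat lower parts.

Put $a_i=\min\{i,\ell+1\}$ for $\SLT$ and $a_i=\min\{i+1,\ell+1\}$ for $\LT$. Then $1-\ell\le a_i-j\le\ell$, and the entry $(i,j)$ is kept exactly when $a_i-j\ge1$. With $\zeta=\exp(\pi\sqrt{-1}/\ell)$, expand the indicator function of $\{1,\dots,\ell\}$ modulo $2\ell$ as $d\mapsto\sum_{l=0}^{2\ell-1}c_l\zeta^{ld}$. The truncated matrix equals $\sum_lc_l\diag(\zeta^{la_i})\,X\diag(\zeta^{-lj})$, so its norm is at most $\|X\|\sum_l|c_l|$. Summing geometric series gives
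\[
\sum_l|c_l|=\frac12+\frac1{2\ell}\sum_{j=1}^{\ell}\csc\frac{(2j-1)\pi}{2\ell}.
\]
The terms $j=1$ and $j=\ell$ together contribute at most $1/\sqrt2$. By convexity the others contribute at most $\frac1{2\pi}\int_{\pi/\ell}^{\pi-\pi/\ell}\csc x\,dx\le\frac1\pi\ln\frac{2\ell}\pi$. The total is less than $\tau$.
\end{proof}

The remaining statements are written for $U$ and hold equally for $V$. From $U^TU=I+M+M^T$ we get, for $\mu<1/2$,
\begin{equation}\label{sv}
\sqrt{1-2\mu}\le\sigma_{\min}(U)\le\|U\|\le\sqrt{1+2\mu}.
\end{equation}
Whenever $U$ and $V$ have full column rank, we denote their compact QR factorizations by
\[
U=QR,\qquad V=PS,
\]
and the positive diagonal entries of $R$ and $S$ by $r_i$ and $s_i$. On $[0,1/2)$ define the increasing function
\begin{equation}\label{phi}
\varphi(x)=\Big(\frac{2}{1+\sqrt{1-4x^2}}\Big)^{1/2}-1=\frac{x^2}{2}+O(x^4).
\end{equation}
The number $c=(1+\varphi(x))^2\le2$ satisfies $c=1+x^2c^2$. Hence $\varphi(x)\le(c-1)/2\le2x^2$.

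\begin{prop}\label{pivot}
If $\mu<1/2$, then $(1+\varphi(\mu))^{-1}\le r_i\le1$ for all $i$.
\end{prop}
\begin{proof}
We have $r_1=1$. For $i>1$ let $c=U_{i-1}^Tu_i$ and $M'=\SUT(U_{i-1}^TU_{i-1})$, so that $1-r_i^2=c^T(U_{i-1}^TU_{i-1})^{-1}c$. Put $\lambda=(1-\sqrt{1-4\mu^2})/2$. As $(M',c)$ is a submatrix of $M$, we have $M'M'^T+cc^T\preceq\mu^2I=(\lambda-\lambda^2)I$. Therefore
\[
\lambda U_{i-1}^TU_{i-1}-cc^T\succeq\lambda^2I+\lambda(M'+M'^T)+M'M'^T=(\lambda I+M')(\lambda I+M')^T\succeq0 .
\]
It follows that $1-r_i^2\le\lambda$, and $1-\lambda=(1+\varphi(\mu))^{-2}$.
\end{proof}

The matrix $Y$ in the next result is a block of the orthogonal matrix studied by Bj\"orck and Paige \cite{BP,Pai09}.

\begin{prop}\label{fwd}
Let $\mu<1/2$ and $Y=U(I+M)^{-1}$. Then
\[
\|Y-U\|\le\mu,\qquad \|Q-Y\|\le\frac{\tau\mu^2}{1-2\mu}.
\]
\end{prop}
\begin{proof}
Let $\Sigma=M(I+M)^{-1}$, so that $\|\Sigma\|\le\mu/(1-\mu)<1$. The identity $U^TU=(I+M)^T(I+M)-M^TM$ gives $Y^TY=I-\Sigma^T\Sigma$. Thus $\|Y\|\le1$, and $U-Y=YM$ proves the first bound.

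For $0\le t\le1$ let $T(t)$ be the upper triangular Cholesky factor of $I-t\Sigma^T\Sigma$. Then $T(0)=I$, $\|T(t)\|\le1$, and $T(1)=R(I+M)^{-1}$, that is, $Y=QT(1)$. Differentiation gives
\[
\dot TT^{-1}+(\dot TT^{-1})^T=-\Gamma,\qquad \Gamma=T^{-T}\Sigma^T\Sigma T^{-1},\qquad
\|\Gamma\|\le\frac{\|\Sigma\|^2}{1-\|\Sigma\|^2}\le\frac{\mu^2}{1-2\mu}.
\]
Since $\dot TT^{-1}$ is upper triangular, it equals $-\frac12(\UT(\Gamma)+\SUT(\Gamma))$. Lemma \ref{trunc} yields $\|\dot T\|\le\tau\mu^2/(1-2\mu)$. Integrating over $[0,1]$ bounds $\|I-T(1)\|=\|Q-Y\|$.
\end{proof}

\section{Backward error bounds for the LBRO}\label{sec3}

We first show that a rescaled bidiagonal matrix is exact for a matrix that differs from $A$ by rounding errors only. The main theorem follows by undoing the scaling. We then turn to one-sided reorthogonalization.

\subsection{Connection with a rescaled exact bidiagonalization}\label{sec31}

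Let $\hat L=(\hat B_k,\hat\alpha_{k+1}e_{k+1})$ be the lower bidiagonal matrix with entries
\begin{equation}\label{hat}
\hat\alpha_i=\alpha_i\,\frac{s_i}{r_i},\qquad \hat\beta_{i+1}=\beta_{i+1}\,\frac{r_{i+1}}{s_i}.
\end{equation}
Write $P_k$ for the first $k$ columns of $P$, and $S_k$ for the leading $k\times k$ block of $S$.

\begin{theorem}\label{exact}
For every run in which $U$ and $V$ have full column rank, there is a matrix $E_0$ such that
\begin{equation}\label{e0rel}
(A+E_0)P_k=Q\hat B_k,\qquad (A+E_0)^TQ=P\hat L^T,
\end{equation}
and
\[
\|E_0\|\le\tau\Big(\frac{\|F\|}{\sigma_{\min}(V)}+\frac{\|G\|}{\sigma_{\min}(U)}\Big).
\]
\end{theorem}
\begin{proof}
Inserting the QR factorizations into \eqref{m1} and \eqref{m2} gives
\begin{align}
AP_k&=Q\,[R(B_k+C)S_k^{-1}]+FS_k^{-1},\label{q1}\\
A^TQ&=P\,[S(L^T+D)R^{-1}]+GR^{-1}.\label{q2}
\end{align}
The first bracket is upper Hessenberg with subdiagonal entries $\hat\beta_{j+1}$. The second is upper triangular with diagonal entries $\hat\alpha_i$.

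Complete $Q$ and $P$ to square orthogonal matrices $\mathcal Q$ and $\mathcal P$, and put
\[
A'=\mathcal Q^TA\mathcal P,\qquad F'=\mathcal Q^TFS_k^{-1}\in\R^{m\times k},\qquad G'=R^{-T}G^T\mathcal P\in\R^{(k+1)\times n}.
\]
With $\delta_{ij}$ the Kronecker symbol, \eqref{q1} and \eqref{q2} show that
\begin{align*}
A'_{ij}&=\hat\beta_{j+1}\delta_{i,j+1}+F'_{ij}&&(i>j,\ j\le k),\\
A'_{ij}&=\hat\alpha_i\delta_{ij}+G'_{ij}&&(i\le j,\ i\le k+1).
\end{align*}
These two sets of positions are disjoint, and their union consists of the first $k$ columns and the first $k+1$ rows. Pad $\SLT(F')$ and $\UT(G')$ with zeros to size $m\times n$, and define
\[
E_0=-\mathcal Q\,[\SLT(F')+\UT(G')]\,\mathcal P^T .
\]
In the first $k$ columns and the first $k+1$ rows, $\mathcal Q^T(A+E_0)\mathcal P$ agrees with $\hat L$ padded with zeros. This is \eqref{e0rel}. The bound follows from Lemma \ref{trunc}.
\end{proof}

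\subsection{A second order mixed forward-backward error bound}

\begin{theorem}\label{main}
Consider a run of the $k$-step LBRO with $\omega=\max\{\mu,\nu\}<1/2$. There are a matrix $E$ and orthonormal matrices $\bar U$ and $\bar V$ such that
\[
\bar U(\beta_1e_1)=b+\delta_b,\qquad (A+E)\bar V_k=\bar UB_k,\qquad
(A+E)^T\bar U=\bar V_kB_k^T+\alpha_{k+1}\bar v_{k+1}e_{k+1}^T .
\]
With $\tau$ and $\varphi$ as in \eqref{tau} and \eqref{phi}, they satisfy
\begin{equation}\label{mainE}
\frac{\|E\|}{\|A\|}\le\frac{1+\varphi(\omega)}{\sqrt{1-2\omega}}\,\tau\epsilon+\varphi(\omega)
\end{equation}
and
\begin{equation}\label{mainF}
\|\bar U-U\|\le\mu+\frac{\tau\mu^2}{1-2\mu},\qquad \|\bar V-V\|\le\nu+\frac{\tau\nu^2}{1-2\nu}.
\end{equation}
\end{theorem}
\begin{proof}
Take $\bar U=Q$, $\bar V=P$ and
\[
E=E_0+Q(L-\hat L)P^T .
\]
The three relations follow from $Qe_1=u_1$ and \eqref{e0rel}, and \eqref{mainF} follows from Proposition \ref{fwd}.

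By \eqref{hat} and Proposition \ref{pivot}, each entry of $L$ is the corresponding entry of $\hat L$ times a number between $(1+\varphi(\omega))^{-1}$ and $1+\varphi(\omega)$. So the entries of $L-\hat L$ are bounded in absolute value by those of the nonnegative matrix $\varphi(\omega)\hat L$. Since $\hat L=Q^T(A+E_0)P$, we get
\[
\|L-\hat L\|\le\varphi(\omega)\|\hat L\|\le\varphi(\omega)(\|A\|+\|E_0\|).
\]
Finally, Theorem \ref{exact} and \eqref{sv} give
\begin{equation}\label{e0}
\|E_0\|\le\frac{\tau\epsilon\|A\|}{\sqrt{1-2\omega}},
\end{equation}
and \eqref{mainE} follows.
\end{proof}

For example, suppose that $\epsilon=O(\ur)$ and that partial reorthogonalization keeps $\omega=O(\sqrt\ur)$. Then \eqref{old} gives a relative backward error $O(k\sqrt{n\ur})$, whereas \eqref{mainE} gives $O(\ur\ln(k+1))$.

\begin{remark}
The factor $\tau$ in the second order terms of \eqref{mainF} can be moved to the backward error. Let $\bar U'=Y|Y|^{-1}$, with $Y$ and $\Sigma$ as in Proposition \ref{fwd}. This matrix is orthonormal, and $\bar U'e_1=u_1$ because $\Sigma e_1=0$. Moreover, $\|\bar U'-Y\|=1-\sigma_{\min}(Y)$ is at most $\|\Sigma\|^2\le4\mu^2$, and it is also at most $\|Q-Y\|$. The matrices $\bar U'$ and $Q$ have the same range. Hence $O_U=I+(\bar U'-Q)Q^T$ is orthogonal, maps $Q$ to $\bar U'$, and satisfies $\|O_U-I\|\le2\|Q-Y\|$. Define $\bar V'$ and $O_V$ in the same way, and let $A+E'=O_U(A+E)O_V^T$. The three relations of Theorem \ref{main} then hold for $E'$, $\bar U'$ and $\bar V'$, with
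\[
\|\bar U'-U\|\le\mu+4\mu^2,\qquad\|\bar V'-V\|\le\nu+4\nu^2,\qquad \|E'\|\le\|E\|+\frac{4\tau\omega^2}{1-2\omega}\|A\|.
\]
\end{remark}

\subsection{One-sided reorthogonalization}

In a one-sided run the left vectors may be linearly dependent, and the only a priori bound on $\|U\|$ is $\sqrt{k+1}$. Theorem \ref{exact} then gives no information. The following lemma replaces it and involves neither $\sigma_{\min}(U)$ nor $\|U\|$. Its proof starts from a best orthonormal substitute for $U$, with error $d$, and uses it to build another substitute whose error is at most $d/2$ plus a small term.

\begin{lemma}\label{key}
Let $m>n>k$. Let $\widetilde U=(u_1,\dots,u_{n+1})\in\R^{m\times(n+1)}$ have unit columns, and let $B\in\R^{(n+1)\times n}$ be lower bidiagonal with diagonal entries $\alpha_j$ and subdiagonal entries $\beta_{j+1}$. Suppose that
\[
X:=\SUT(\widetilde U^T\widetilde U)\,B=\UT(\widetilde U^TH)+X_0,
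\]
where $H=(h_1,\dots,h_n)$ and $h_j=0$ for $j>k+1$. Then there is an orthonormal $W\in\R^{m\times(n+1)}$ with first column $u_1$ such that
\[
\|(W-\widetilde U)B\|\le140\,\tau\|H\|+9\|X_0\|.
\]
\end{lemma}
\begin{proof}
Among the orthonormal matrices $W=(w_1,\dots,w_{n+1})$ with $w_1=u_1$, which form a compact set, choose one that minimizes $d=\|(W-\widetilde U)B\|$. Put $Z=(z_1,\dots,z_{n+1})=W-\widetilde U$, $\Delta=ZB$ and $h=\|H\|$. As $u_j$ and $w_j$ are unit vectors,
\begin{equation}\label{z}
z_1=0,\qquad \|z_j\|^2=2w_j^Tz_j\le4 .
\end{equation}
Let $B'$ be $B$ with its first row set to zero, and let $B_\circ\in\R^{n\times n}$ be $B$ with its first row deleted.

Fix $y\in\R^n$, and set $x=B'y$ and $t_j=\alpha_jy_jz_j$. Since $\Delta e_i=\alpha_iz_i+\beta_{i+1}z_{i+1}$ and $z_1=0$, we have
\begin{equation}\label{tel}
\sum_{i\le j}x_iz_i=t_j+\sum_{i<j}y_i\Delta e_i,\qquad 1\le j\le n.
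\end{equation}

\emph{Step 1.} We show that
\begin{equation}\label{s1}
\Big(\sum_{j\le k+1}(h_j^Tt_j)^2\Big)^{1/2}\le18h\|x\|+4\tau hd\|y\| .
\end{equation}
Split $\{1,\dots,k+1\}$ into intervals as follows. Go downward from $k+1$, and close an interval as soon as the sum of $\|z_j\|^2$ over it reaches $16$. A subscript $J$ selects the columns or entries with indices in the interval $J$. By \eqref{z}, every interval has $\|Z_J\|_F^2\le20$. Every interval not containing $1$ has $\|Z_J\|_F\ge4$.

Let $J$ be one of the intervals, let $a$ be its smallest element, and put $\eta_J=\sqrt{20}\,\|x_J\|+\tau d\|y_J\|$. For $j\in J$, identity \eqref{tel} gives
\[
t_j=t_a+\rho_j,\qquad \rho_j=\sum_{a<i\le j}x_iz_i-\sum_{a\le i<j}y_i\Delta e_i,\qquad \|\rho_j\|\le\eta_J .
\]
Moreover, for any matrix $\Psi=(\psi_j)_{j\in J}$ with $m$ rows,
\begin{equation}\label{psi}
\|(\psi_j^T\rho_j)_{j\in J}\|\le\|\Psi\|\,\eta_J .
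\end{equation}
Indeed, the first sum in $\rho_j$ contributes the product of $x_J$ with a matrix obtained from $\Psi^TZ_J$ by setting some entries to zero. That matrix has Frobenius norm at most $\sqrt{20}\,\|\Psi\|$. The second sum contributes $\SLT(\Psi^T\Delta_J)y_J$, to which Lemma \ref{trunc} applies.

We claim that $\|t_a\|\le3\eta_J$. If $a=1$, then $t_a=0$. Otherwise we may assume $\|t_a\|\ge\eta_J$. By \eqref{z}, for $j\in J$,
\[
(\|t_a\|-\eta_J)\|z_j\|\le\|t_j\|\,\|z_j\|=2|w_j^Tt_j|\le2|w_j^Tt_a|+2|w_j^T\rho_j| .
\]
Take the Euclidean norm over $j\in J$. Using $\|Z_J\|_F\ge4$, the orthonormality of $W_J$, and \eqref{psi} with $\Psi=W_J$, we find
\[
4(\|t_a\|-\eta_J)\le2\|t_a\|+2\eta_J ,
\]
which proves the claim.

Now \eqref{psi} with $\Psi=H_J$ gives $\|(h_j^Tt_j)_{j\in J}\|\le h\|t_a\|+h\eta_J\le4h\eta_J$. Since $(\sum_J\eta_J^2)^{1/2}\le\sqrt{20}\,\|x\|+\tau d\|y\|$, inequality \eqref{s1} follows.

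\emph{Step 2.} We factor $X^TB'$. By $u_i=w_i-z_i$ and \eqref{tel}, the $j$-th entry of $\UT(\widetilde U^TH)^Tx$ is
\[
h_j^T\sum_{i\le j}x_iu_i=h_j^T\sum_{i\le j}x_iw_i-h_j^Tt_j-h_j^T\sum_{i<j}y_i\Delta e_i .
\]
Only the indices $j\le k+1$ matter. By Lemma \ref{trunc}, the first and last terms on the right form vectors of norm at most $\tau h\|x\|$ and $\tau hd\|y\|$. The middle term is bounded by \eqref{s1}. As $18\le14\tau$ and $\|x\|=\|B_\circ y\|$, we obtain for all $y$
\[
\|X^TB'y\|\le p\|B_\circ y\|+q\|y\|,\qquad p=15\tau h+\|X_0\|,\quad q=5\tau hd .
\]
Hence $(pB_\circ y,\,qy)\mapsto X^TB'y$ is a well defined linear map of norm at most $\sqrt2$ on a subspace of $\R^{2n}$. Extending it by zero on the orthogonal complement, we find $n\times n$ matrices $X_1$ and $X_2$ with
\begin{equation}\label{fac}
X^TB'=X_1^TB_\circ+X_2,\qquad\|X_1\|\le\sqrt2\,p,\qquad\|X_2\|\le\sqrt2\,q .
\end{equation}

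\emph{Step 3.} We construct a competitor for $W$. The first column of $\SUT(\widetilde U^T\widetilde U)$ is zero, so $X=\SUT(\widetilde U^T\widetilde U)B'$ and $u_1^T\widetilde UB'=e_1^TX$. Also $\|e_1^TX\|\le h+\|X_0\|\le p$. With $K=(I-u_1u_1^T)\widetilde UB'$ we therefore have
\[
\widetilde UB=u_1e_1^T(B+X)+K,\qquad K^TK=B_\circ^TB_\circ+X^TB'+B'^TX-X^Te_1e_1^TX .
\]
By \eqref{fac},
\[
K^TK-(B_\circ+X_1)^T(B_\circ+X_1)=X_2+X_2^T-X_1^TX_1-X^Te_1e_1^TX,
\]
and the right side has norm at most $3p^2+15\tau hd$. Positive semidefinite matrices satisfy $\|T_1^{1/2}-T_2^{1/2}\|\le\|T_1-T_2\|^{1/2}$ \cite[Theorem X.1.1]{Bha}. Thus
\[
\big\|\,|K|-|B_\circ+X_1|\,\big\|\le\sqrt3\,p+\sqrt{15\tau hd}.
\]

Take polar decompositions $K=O_1|K|$ and $B_\circ+X_1=O_2|B_\circ+X_1|$, where $O_2$ is orthogonal and $O_1\in\R^{m\times n}$ is orthonormal with $u_1^TO_1=0$. Such an $O_1$ exists because $u_1^TK=0$ and $m-1\ge n$. Then $W'=(u_1,\,O_1O_2^T)$ is orthonormal, and
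\[
(W'-\widetilde U)B=-u_1e_1^TX+O_1\big(|B_\circ+X_1|-|K|-O_2^TX_1\big).
\]
The minimality of $d$ now gives
\[
d\le(1+\sqrt2+\sqrt3)p+\sqrt{15\tau hd}\le4.15\,p+\tfrac12d+7.5\,\tau h .
\]
So $d\le8.3p+15\tau h\le140\tau h+9\|X_0\|$.
\end{proof}

\begin{theorem}\label{oneside}
Consider a one-sided run of the $k$-step LBRO with $m>n$ and $\nu<1/2$. There are a matrix $E$ and orthonormal matrices $\bar U$ and $\bar V$ that satisfy the three relations of Theorem \ref{main}, with
\[
\frac{\|E\|}{\|A\|}\le\frac{150\,\tau\,(\epsilon+\nu)}{\sqrt{1-2\nu}},\qquad \|\bar V-V\|\le1-\sqrt{1-2\nu}.
\]
\end{theorem}
\begin{proof}
Following the idea of \cite[Lemma 3.2]{LTZ}, we continue the run to step $n$ without rounding errors. For $j=k+1,\dots,n$ let $\beta_{j+1}u_{j+1}=Av_j-\alpha_ju_j$. If $j<n$, let $\alpha_{j+1}v_{j+1}$ be the orthogonal projection of $A^Tu_{j+1}$ onto $\{v_1,\dots,v_j\}^\perp$. The new scalars are nonnegative and the new vectors have unit length. If a scalar vanishes, we take any unit vector $u_{j+1}$, or any unit vector $v_{j+1}\perp v_1,\dots,v_j$.

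This gives $\widetilde U\in\R^{m\times(n+1)}$, $\widetilde V\in\R^{n\times n}$ and $B\in\R^{(n+1)\times n}$. Pad $F$ and $G$ with zero columns to obtain $\widetilde F\in\R^{m\times n}$ and $\widetilde G\in\R^{n\times(n+1)}$. Then
\begin{equation}\label{ext}
A\widetilde V=\widetilde UB+\widetilde F,\qquad A^Tu_i-g_i-\alpha_iv_i\in\operatorname{span}\{v_1,\dots,v_{i-1}\}\quad(i\le n).
\end{equation}
The matrix $\widetilde N=\SUT(\widetilde V^T\widetilde V)$ is $N$ padded with zeros, so the singular values of $\widetilde V$ lie in $[\sqrt{1-2\nu},\sqrt{1+2\nu}]$.

Define $\check V=(\check v_1,\dots,\check v_n)=\widetilde V^{-T}(I+\widetilde N^T)$. Then $v_i^T\check v_j=\delta_{ij}$ for $i\le j$, and $\widetilde V-\check V=\widetilde V^{-T}\widetilde N$. By \eqref{ext}, $u_i^TA\check v_j=\alpha_j\delta_{ij}+g_i^T\check v_j$ for $i\le j$. The $(i,j)$ entry of $\SUT(\widetilde U^T\widetilde U)B$ is zero for $i>j$. For $i\le j$ it equals
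\[
u_i^T(\alpha_ju_j+\beta_{j+1}u_{j+1})-\alpha_j\delta_{ij}=u_i^T\big(A(v_j-\check v_j)-f_j\big)+g_i^T\check v_j .
\]
So Lemma \ref{key} applies with $H=A\widetilde V^{-T}\widetilde N-\widetilde F$ and $X_0=\UT(\widetilde G^T\check V)$. Only the first $k+1$ columns of $H$ and the first $k+1$ rows of $\widetilde G^T\check V$ can be nonzero, and
\[
\|H\|\le\frac{\nu\|A\|}{\sqrt{1-2\nu}}+\|F\|,\qquad \|X_0\|\le\frac{\tau(1+\nu)\|G\|}{\sqrt{1-2\nu}} .
\]

Let $W$ be the matrix given by the lemma, and let $O$ be the orthogonal polar factor of $\widetilde V$. Then $\|O-\widetilde V\|\le1-\sqrt{1-2\nu}\le2\nu$. Define $E$ by $A+E=WBO^T$, and let $\bar U$ and $\bar V$ consist of the first $k+1$ columns of $W$ and $O$. The three relations hold because $B$ is lower bidiagonal and $We_1=u_1$. By \eqref{ext},
\[
EO=(W-\widetilde U)B+A(\widetilde V-O)-\widetilde F .
\]
Hence $\|E\|\le140\tau\|H\|+9\|X_0\|+2\nu\|A\|+\|F\|$, which implies the stated bound.
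\end{proof}

\begin{remark}
In \cite{Dau} only the columns of $F$, rather than $F$ itself, are assumed to have norm $O(\ur\|A\|)$. Then $\epsilon=O(\sqrt k\,\ur)$. For $\nu$ bounded away from $1/2$, Theorem \ref{oneside} gives $\|E\|=O(\|A\|(\sqrt k\,\ur+\nu)\ln(k+1))$, which still improves both terms of \eqref{old1}.
\end{remark}

\section{Consequences for SVD computation and LSQR}\label{sec4}

In this section we consider a run with $\omega<1/2$. As in \cite{LTZ}, operations outside the LBRO are taken to be exact.

The singular values of $B_k$ are the computed Ritz values. By Theorem \ref{main} they are exact Ritz values of $A+E$. For a small singular value $\sigma$ this alone would allow the loss of orthogonality to cause a relative error of order $\omega^2\|A\|/\sigma$. The form of \eqref{hat} shows that no such amplification occurs.

\begin{cor}
The singular values of $\hat B_k$ are the Ritz values from $k$ steps of {\rm LB}$(A+E_0,b+\delta_b)$, where $E_0$ satisfies \eqref{e0}. For $1\le i\le k$,
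\[
(1+\varphi(\omega))^{-2k}\le\frac{\sigma_i(B_k)}{\sigma_i(\hat B_k)}\le(1+\varphi(\omega))^{2k}.
\]
\end{cor}
\begin{proof}
The first statement is Theorem \ref{exact}. Demmel and Kahan \cite{DK} proved that multiplying one entry of a bidiagonal matrix by $a>0$ changes each singular value by a factor between $a$ and $1/a$. Apply this to the $2k$ nonzero entries of $\hat B_k$, and use Proposition \ref{pivot}.
\end{proof}

The quadratic term can also be removed. The numbers $r_i$ and $s_i$ are the diagonal entries of the Cholesky factors of $U^TU$ and $V^TV$, so $\hat B_k$ is computable. By \eqref{e0} it is exact for a matrix within $\sqrt2\,\tau\epsilon\|A\|$ of $A$ whenever $\omega\le1/4$.

For LSQR let $y_k$ minimize $\|B_ky-\beta_1e_1\|$. With the matrices of Theorem \ref{main},
\[
\|B_ky-\beta_1e_1\|=\|(A+E)\bar V_ky-(b+\delta_b)\|\quad\text{for all }y,
\]
so $\bar x_k=\bar V_ky_k$ is the exact $k$-th LSQR iterate for $A+E$ and $b+\delta_b$. For the usual iterate $V_ky_k$, the bound \eqref{mainF} gives a relative distance from $\bar x_k$ of first order in $\nu$. A backward Gram--Schmidt sweep of the kind used in \cite{BP} makes it second order.

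\begin{cor}
Start from $x=0$, and for $j=k,k-1,\dots,1$ replace $x$ by $x+(e_j^Ty_k-v_j^Tx)v_j$. The result $\tilde x_k$ satisfies
\[
\|\tilde x_k-\bar x_k\|\le\frac{\tau\nu^2}{1-2\nu}\,\|\bar x_k\| .
\]
\end{cor}
\begin{proof}
The sweep is back substitution for $\tilde x_k=V_k(I+N_k)^{-1}y_k$, where $N_k$ is the leading $k\times k$ block of $N$. The matrix $V_k(I+N_k)^{-1}$ consists of the first $k$ columns of $V(I+N)^{-1}$. Apply Proposition \ref{fwd} to $V$, and use $\bar V=P$ and $\|y_k\|=\|\bar x_k\|$.
\end{proof}

Thus, if $\epsilon=O(\ur)$ and $\omega=O(\sqrt\ur)$, LSQR followed by this sweep has relative forward and backward errors $O(\ur\ln(k+1))$ in the mixed sense. The sweep costs about $4nk$ flops.

\section{Examples and lower bounds}\label{sec5}

The examples below are explicit runs in the sense of Definition \ref{run}. They show what can be proved in that model, and they are not claims about a particular floating point implementation.

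Two of them use the matrices $\Omega$ and $\Omega_+$ of order $k+1$ with zero diagonal and off-diagonal entries $1/(i-j)$ and $1/|i-j|$, respectively. These are the usual extremal example for triangular truncation. The difference $\Omega_+-\Omega$ is strictly upper triangular, and Hilbert's inequality states that $\|\Omega\|\le\pi$ \cite{MV}. If $x$ is the normalized indicator vector of $l$ consecutive indices, then
\begin{equation}\label{harm}
x^T\Omega_+x=2(\chi_l-1),\qquad\text{where }\ \chi_l=\sum_{j=1}^l\frac1j>\ln(l+1).
\end{equation}

We begin with the constants in Theorem \ref{main}.

\begin{theorem}\label{low1}
Let $0\le\omega<1/2$.
\begin{enumerate}
\item[(1)] Over all $k$ and all runs with $\epsilon=0$ and $\max\{\mu,\nu\}\le\omega$, the supremum of the least relative backward error $\inf\|E\|/\|A\|$ equals $\varphi(\omega)$.
\item[(2)] For every $k\ge2$ and $0<\epsilon\le1/(2+\ln k)$, there is a run with $m=n=k+1$, $\mu=\omega$, $\nu=0$ and this value of $\epsilon$, such that every backward error satisfies
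\[
\frac{\|E\|}{\|A\|}\ge(1-\omega)\,\frac{\ln(k+1)-1}{\pi}\,\epsilon+\frac{\omega^2}2 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $T$ be the upper triangular Cholesky factor of the tridiagonal matrix of order $k+1$ with diagonal entries $1$ and off-diagonal entries $\omega$. It has unit columns, and $\|\SUT(T^TT)\|=\omega$. Its diagonal entries satisfy $d_1=1$ and $d_{i+1}^2=1-\omega^2/d_i^2$. They are nonincreasing and tend to $(1+\varphi(\omega))^{-1}>1/2$. In both parts $m=n=k+1$ and $b=e_1$.

(1) The supremum is at most $\varphi(\omega)$ by Theorem \ref{main}. Let $A$ be lower bidiagonal with diagonal entries $1$ and subdiagonal entries $\delta>0$, and let $U=I$ and $V=T$. Then $AV_k$ is upper Hessenberg and $V^{-1}A^TU$ is upper triangular. This is a run with $F=0$, $G=0$, $\alpha_i=1/d_i$ and $\beta_{i+1}=\delta d_i$. By \eqref{be}, $\|A+E\|\ge\alpha_{k+1}$, while $\|A\|\le1+\delta$. Hence $\|E\|/\|A\|\ge((1+\delta)d_{k+1})^{-1}-1$. Let $\delta\to0$ and $k\to\infty$.

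(2) Let $c=\sqrt{1-\omega^2}$, $0<t\le1$ and $\delta=ct(\chi_k-\ln(k+1))\in(0,t)$. Let $A_0$ be lower bidiagonal with diagonal $(c,1,\dots,1)$ and subdiagonal entries $\delta$. Put
\[
A=A_0+t\Omega_+,\qquad U=T,\qquad V=I,\qquad F=t\Omega V_k,\qquad G=t\Omega T .
\]
Then $U^{-1}(AV_k-F)$ is upper Hessenberg and $A^TU-G$ is upper triangular. This is a run with $\alpha_1=c$, $\alpha_i=d_i\le c$ for $i\ge2$, and $\beta_{i+1}=\delta/d_{i+1}\le2\delta$.

As $\bar U$ and $\bar V$ in \eqref{be} are square, $\|A+E\|=\|L\|\le c+2\delta$. Applying \eqref{harm} to the last $k$ indices gives $\|A\|\ge1+2t(\chi_k-1)$. Therefore
\[
\|E\|\ge\|A\|-c-2\delta=(1-c)\|A\|+c(\|A\|-1)-2\delta\ge\frac{\omega^2}2\|A\|+2ct(\ln(k+1)-1).
\]
Since $\epsilon\|A\|\le\pi t(2+\omega)$ and $2c\ge(1-\omega)(2+\omega)$, the stated inequality follows.

It remains to adjust $t$. The value of $\epsilon$ depends continuously on $t$ and tends to $0$ with $t$. At $t=1$ we have $\|F\|,\|G\|\ge1$ and $\|A\|\le2+2\chi_k\le4+2\ln k$. So every value in $(0,1/(2+\ln k)]$ occurs.
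\end{proof}

The ratio of \eqref{mainE} to the lower bound in (2) tends to $1$ as $k\to\infty$ and $\omega\to0$, uniformly in $\epsilon$. The leading coefficient $1$ in \eqref{mainF} is also best possible, because every orthonormal matrix is at distance at least $1-\sigma_{\min}(T)\ge\omega\cos\frac{\pi}{k+2}$ from $T$.

These examples use small $\beta_i$ and the full freedom in $C$ and $D$. The next one shows that the quadratic term does not depend on either feature.

\begin{theorem}\label{low2}
Let $0<\mu_0\le1/4$ and $\epsilon_0>0$. There is a run with $\mu=\mu_0$, $\nu=0$, $\epsilon\le\epsilon_0$ and $m>n$ that has the following properties. The singular values of $A$ and all $\alpha_i,\beta_i$ lie in $[1,11]$. Each reorthogonalization is the exact orthogonal projection against all earlier vectors. Every backward error satisfies $\|E\|\ge\mu^2\|A\|/4$.
\end{theorem}
\begin{proof}
Choose an integer $p\ge3$ with $3^{-(p-2)/2}\le\epsilon_0$. For $0<s\le1/4$ define acute angles by
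\[
\sin\theta_p=s,\qquad \sin\theta_j=\tfrac12\tan\theta_{j+1}\quad(j=p-1,\dots,2).
\]
Then $\sin\theta_j\le\sin\theta_{j+1}/\sqrt3$ and $\tan\theta_2\le\min\{s,\epsilon_0\}$. Let $k>p$ and $m>n=k+1$. The top square block of $A$ is lower bidiagonal, with subdiagonal entries $1$ and diagonal entries $a_j=2$, except that $a_p=10$. The other rows are zero. The singular values of $A$ lie in $[1,11]$, and all but the largest are at most $3$.

Start from $b=e_1$, with the single rounding error $f_1=-\tan\theta_2\,e_1$. Reorthogonalize every $v_j$, and among the left vectors only $u_{p+1}$. Then $u_2=\sin\theta_2\,e_1+\cos\theta_2\,e_2$. Suppose that $2\le j\le p$, that $u_j\in\operatorname{span}\{e_1,\dots,e_j\}$ with $e_j^Tu_j=\cos\theta_j$, and that $v_i=e_i$ for $i<j$. Then $v_j=e_j$, $\alpha_j=a_j\cos\theta_j$ and
\begin{equation}\label{rec}
Av_j-\alpha_ju_j=e_{j+1}+a_j(e_j-\cos\theta_j\,u_j),
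\end{equation}
where the last term has norm $a_j\sin\theta_j$. For $j<p$ this gives $\beta_{j+1}=\sec\theta_{j+1}$ and continues the induction. For $j=p$ the reorthogonalization removes the last term. So $u_j=e_j$, $v_j=e_j$, $\alpha_j=2$ and $\beta_j=1$ for all $j>p$.

By \eqref{rec} and induction, $u_2,\dots,u_{k+1}$ are orthonormal, so only the first row of $M$ is nonzero. Thus $1-\mu^2=\det(U^TU)=\prod_{j=2}^p\cos^2\theta_j$, which gives $s^2\le\mu^2\le\frac32s^2$. By continuity we can choose $s$, independently of $k$, so that $\mu=\mu_0$.

Let $\Theta=B_k^TB_k$, and let $\Theta_0$ be the leading $k\times k$ block of $A^TA$. The formulas above give
\[
\Theta=\Theta_0+\tan^2\theta_2\,e_1e_1^T-100s^2e_pe_p^T .
\]
Let $\sigma^2\ge\Theta_{pp}\ge94$ be the largest eigenvalue of $\Theta$, with a nonnegative unit eigenvector $z$. Deleting row and column $p$ of $\Theta$ leaves a matrix of norm at most $9$, and the off-diagonal part of column $p$ has norm $\sqrt{104}$. The eigenvalue equation therefore gives $1-z_p^2\le104/85^2<0.02$. Consequently $\|A\|^2\ge z^T\Theta_0z\ge\sigma^2+97s^2$, and
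\[
\|A\|-\sigma\ge\frac{97s^2}{2\|A\|}\ge\frac{97}{242}\,s^2\|A\|\ge0.26\,\mu^2\|A\| .
\]
As $\sigma>9$, every singular value of $A$ is at distance at least $0.26\mu^2\|A\|$ from $\sigma$.

For $p<j\le k$ we have $(\sigma^2-5)z_j=2z_{j-1}+2z_{j+1}$, where $z_{k+1}=0$. Backward induction gives $z_j\le z_{j-1}/2$, so $z_k\le2^{p-k}$. For any backward error, \eqref{be} implies
\[
(A+E)^T(A+E)\bar V_kz-\sigma^2\bar V_kz=2z_k\bar v_{k+1}.
\]
Hence $A+E$ has a singular value within $2z_k/\sigma\le2^{p-k}$ of $\sigma$. By Weyl's inequality, $\|E\|\ge0.26\mu^2\|A\|-2^{p-k}$. It suffices to take $k-p$ large.
\end{proof}

\begin{remark}
In the worst case, then, a backward error $O(\ur\|A\|)$ requires $\omega=O(\sqrt\ur)$. The proof uses only the positions of the singular values of $A$. So the lower bound persists if $A$ is replaced by a direct sum of copies of $A$, as in the backward model of \cite{Chen}. The large error is caused by the late reorthogonalization of $u_{p+1}$. If that step is omitted, the run is one-sided with $\nu=0$, and Theorem \ref{oneside} gives $\|E\|\le150\tau\epsilon\|A\|$.
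\end{remark}

Finally we consider Theorem \ref{oneside}.

\begin{theorem}\label{low3}
Let $m>n=k+1$.
\begin{enumerate}
\item[(1)] For every $k$ there are one-sided runs with $\nu=0$ and arbitrarily small $\epsilon>0$ such that every backward error satisfies $\|E\|\ge\pi^{-1}(\ln(k+1)-3)\,\epsilon\|A\|$.
\item[(2)] For $k=3$ and $0<t\le1/2$ there are one-sided runs with $\nu=t^2$, $\mu\le\sqrt2\,t$ and arbitrarily small $\epsilon$ such that every backward error satisfies $\|E\|\ge\nu\|A\|/24$.
\end{enumerate}
\end{theorem}
\begin{proof}
Here $\bar V$ is square. By \eqref{be}, $(A+E)\bar V=\bar UL+we_{k+1}^T$ with $\bar U^Tw=0$. Thus
\begin{equation}\label{sim}
\bar V^T(A+E)^T(A+E)\bar V=L^TL+\gamma^2e_{k+1}e_{k+1}^T,\qquad\gamma=\|w\| .
\end{equation}

(1) For small $t>0$ choose $U$ with $U^TU=I+t\Omega_+$. Let $\alpha_i=1$, $\beta_{i+1}=t^2$, $V=I$, $A=UL$ and $b=u_1$. With $F=0$ and $G=tL^T\Omega$ this is a one-sided run, in which $D=tL^T(\Omega_+-\Omega)$ and $\epsilon\|A\|\le\pi t(1+t^2)$.

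Let $l=\lfloor n/2\rfloor$, and compress $\Omega_+$ to the normalized indicator vectors of $\{1,\dots,l\}$ and $\{l+1,\dots,2l\}$. The resulting $2\times2$ matrix has diagonal entries $2(\chi_l-1)$ and off-diagonal entries in $[0,2]$. So the second largest eigenvalue of $\Omega_+$ is at least $2(\chi_l-2)$, and $\sigma_2(A)\ge1+t(\chi_l-2)-O(t^2)$. On the other hand, \eqref{sim} gives $\sigma_2(A+E)\le\|L\|\le1+t^2$. Since $\chi_l-2>\ln n-2.7$, the claim follows from Weyl's inequality for small $t$.

(2) Let $c=\sqrt{1-t^4}$, $a=(e_1+e_2)/\sqrt2$, $0<\delta\le1$, $b=e_1$ and
\[
A=\big(a,\ \ \delta e_2+e_3,\ \ e_3+t\sqrt{1-t^2}\,e_4,\ \ e_4\big),\qquad \|A\|\le2 .
\]
Let $g_2=-(\delta t^2/c)e_1$ be the only rounding error. Reorthogonalize only $v_3$ and $v_4$, by exact projection. Then $u_1=e_1$, $u_2=e_2$, $\alpha_1=\beta_2=1/\sqrt2$, $\alpha_2=\delta/c$ and $V=(e_1,\ t^2e_1+ce_2,\ e_3,\ e_4)$. In particular $\nu=t^2$. As $\delta\to0$ we have $\epsilon\to0$, and the remaining quantities tend to
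\begin{gather*}
\beta_3=1,\qquad u_3=t^2a+ce_3,\qquad\alpha_3=c,\\
\beta_4=t,\qquad u_4=-ct\,a+t^3e_3+\sqrt{1-t^2}\,e_4,\qquad\alpha_4=\sqrt{1-t^2}.
\end{gather*}
So $\mu^2\to t^4+c^2t^2<2t^2$.

By \eqref{sim}, $A+E$ has the singular values of the matrix $L_\gamma$ obtained by appending the row $\gamma e_4^T$ to $L$. Hence
\[
\|E\|\ge\inf_{\gamma\ge0}\ \max_i|\sigma_i(A)-\sigma_i(L_\gamma)| .
\]
The right side is Lipschitz continuous in $(A,L)$. It therefore suffices to show that it exceeds $t^2/12$ at $\delta=0$. There $A$ has rank $3$ and $\|A\|_F^2=4+t^2-t^4$, while $L_\gamma$ has the singular values of $\diag(1,K_\gamma)$ with
\[
K_\gamma=\begin{pmatrix}1&c&0\\0&t&\sqrt{1-t^2}\\0&0&\gamma\end{pmatrix},\qquad \|L_\gamma\|_F^2=4-t^4+\gamma^2 .
\]
If $\gamma\le t/2$, then
\[
\max_i|\sigma_i(A)-\sigma_i(L_\gamma)|\ge\frac{\|A\|_F-\|L_\gamma\|_F}{2}\ge\frac{3t^2}{16\|A\|_F}\ge0.09\,t^2 .
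\]
If $\gamma\ge t/2$, then
\[
\sigma_{\min}(K_\gamma)\ge\sigma_{\min}(K_{t/2})\ge\frac{2\det K_{t/2}}{\|K_{t/2}\|_F^2}\ge\frac{t^2}4,
\]
whereas $\sigma_4(A)=0$. In both cases the maximum is at least $0.09t^2>t^2/12$.
\end{proof}

So within the model, keeping only the right vectors orthogonal to level $\sqrt\ur$ does not ensure a backward error $O(\ur\|A\|)$. More precisely, let $0<\nu_0\le\mu_0\le1/4$, and take $t^2=\min\{\nu_0,\mu_0^2/2\}$ in part (2). Together with Theorems \ref{main} and \ref{oneside}, this shows the following for $k=3$ and $m>n$. As $\epsilon\to0$, the worst relative backward error of one-sided runs with $\mu\le\mu_0$ and $\nu\le\nu_0$ has the exact order $\min\{\nu_0,\mu_0^2\}$.

\section{Conclusion}\label{sec6}

In the rounding error model of Li, Tan and Zhao, and for orthogonality levels below $1/2$, we have bounded the relative backward error of the $k$-step LBRO independently of the dimensions of $A$. The leading terms of the bound are $\pi^{-1}\epsilon\ln k+\frac12\max\{\mu,\nu\}^2$, and neither constant can be lowered in that model. The quadratic term comes from an explicit rescaling of the entries of $B_k$. It therefore perturbs the Ritz values only in a relative sense, and it can be removed after the run. For one-sided reorthogonalization with $m>n$ and $\nu$ bounded away from $1/2$, the relative backward error is $O((\epsilon+\nu)\ln(k+1))$ however badly the left vectors lose orthogonality. In that bound the term $\epsilon\ln k$ and the first power of $\nu$ are necessary. We have not determined whether the logarithm multiplying $\nu$ is needed.

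\end{document}
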